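# MERGING A WEIGHTED BANK OF KALMAN FILTERS INTO ONE MODEL, AND A MINIMAX THEOREM FOR REPRESENTATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation of a set of linear models by one model of limited order is studied. Take any finite bank of discrete-time Gaussian models with $\ell$ outputs, each given by a stable time-invariant Kalman filter with at most $n$ states, and fix weights on the bank. For $0<\varepsilon\le1$ there is a single model with $O(\ell n^2/\varepsilon)$ states whose information distance from the true system is at most $1+\varepsilon$ times the weighted mean distance of the bank. The same model serves for every true system, every input and every record length. The order bound is independent of the size of the bank, the number of inputs and the stability margins.

A minimax theorem follows for any compact family of experiments on which the distances are continuous. The least favourable prior bound for order $n$ is met in the worst case, up to a factor $1+\varepsilon$, at order $O(\ell n^2/\varepsilon)$. For one output, $n\ge4$ and $\varepsilon\le1/80$, both results can require $cn^2/\varepsilon-2n$ states, where $c>0$ is absolute.

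Two steady-state problems are shown to need only linear growth in $n$. Without inputs, and for stationary Gaussian true processes, $O(\ell n/\varepsilon)$ states suffice for the information rate. For stable scalar output-error systems, one deterministic input separates the true system from all models of order $n$, at a rate at least proportional to its squared $H^\infty$ distance from the models of order $4n$.

# CHAPTER I
# INTRODUCTION

An uncertain system is often described by many simple models, while the available computer can run only one. Baram [1976] formulated the resulting problems in terms of information. He asked for the model of reduced order closest to a given system (his section 5.4.1), for a single model representing a whole family in the minimax sense (section 5.4.2), and for deterministic inputs which discriminate between the system and the models (section 7.3).

These problems share an obstacle: the models of order $n$ do not form a convex set. A weighted mean of $K$ filters is at least as accurate as its members are on the average, but its order is in general $Kn$. The minimax theorem therefore produces a bank of models of uncontrolled size, and not a representative. We ask how many states are needed to do the work of such a bank, whatever the true system may be.

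For one prescribed input it is enough to average about $1/\varepsilon$ members drawn at random. This fails when the input is not known in advance. Each retained member may have a resonance of its own, and an input tuned to that resonance penalizes the increase in its weight. One might therefore expect the required order to grow with $K$, or as the poles approach the unit circle.

We show that it does neither. Let $F_1,\dots,F_K$ be stable filters with $\ell$ outputs and at most $n$ states, let $p_j$ be probability weights, and let $0<\varepsilon\le1$. There is a stable filter $F$ with $O(\ell n^2/\varepsilon)$ states such that

$$\sum_{t=1}^T|(Fu)_t-x_t|^2\le(1+\varepsilon)\sum_{j=1}^Kp_j\sum_{t=1}^T|(F_ju)_t-x_t|^2 \tag{1.1}$$

for all inputs $u$, all targets $x$ and all horizons $T$, the filters starting from rest. The analogous statement holds for the information distance. The dependence on $n$ and $\varepsilon$ cannot be improved.

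## 1.1 Historical Review

Weighted banks of Kalman filters go back to Magill [1965]. Baram [1976] and Baram and Sandell [1978] showed that, under stationarity and uniqueness conditions, identification on a finite set selects the member closest to the true system in information. Chatzikiriakos and Iannelli [2026] give finite-sample results for misspecified finite sets. The minimax estimator of Kjellqvist and Rantzer [2021] runs one filter for each model.

Least favourable distributions solve minimax filtering problems when the filters range over a convex class (Hosoya [1978], Verdú and Poor [1984]). Geromel and Korogui [2008] compute lower and upper performance bounds for polytopic uncertainty. The unrestricted optimal filter need not be rational (Kargin et al. [2024]).

Several known results compress an average of filters. Maurey's sampling argument (Pisier [1981]) works in one fixed Hilbert norm, hence for one input. The error bounds of Glover [1984] depend on the Hankel singular values of the average. A theorem of Pekarskii [1987] on functions with derivative in $H^1$ gives uniform approximation of a scalar average, with an error proportional to the mean peak gain of the members. Inequality (1.1) asks for more, since its right side may be arbitrarily small compared with those gains. In this respect it resembles spectral sparsification (Batson, Spielman and Srivastava [2012]), where the size grows with the dimension of the signal space. Here that dimension is infinite. We know of no earlier order bound for (1.1) which is independent of both $K$ and the pole locations.

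Our construction borrows two ideas. Lemma 3.1 is a one-sided form of radial isotropic position (Barthe [1998], Forster [2002]). The use of one vector-valued Hankel operator to treat a family of analytic functions follows Treil [2012, section 3.1]. The quadratic lower bound was suggested by the inequality of Erdős and Turán [1950] on clustered zeros.

The input problem of section 5.2 is a discrimination design in the sense of Atkinson and Fedorov [1975]. Its proof passes through a noncausal approximant, as does the reduction method of Sou, Megretski and Daniel [2008]. Exact scalar $H^\infty$ reduction is NP-hard (Ghane and Hassibi [2027]).

## 1.2 Organization and Results

Chapter II defines the models and recalls four results from function theory. Chapter III constructs frequency-dependent weights which cancel the poles of every member of a bank and share one denominator of low degree. Chapter IV uses them to prove (1.1), its information version, and the linear bound for stationary Gaussian processes without inputs.

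Chapter V treats representative models for compact families, and deterministic inputs for scalar output-error systems. Chapter VI proves the lower bounds for one output. Chapter VII lists questions left open.

Throughout, the weights of the bank are fixed. The merged model does not reproduce the updating of posterior weights with the data.

# CHAPTER II
# PRELIMINARIES: MODELS, INFORMATION AND ANALYTIC FUNCTIONS

This chapter fixes the notation and puts the information distance in a form suited to averaging.

## 2.1 Filters and Models

The variable $z$ is the unit delay and $\mathbb T$ is the unit circle. Integrals over $\mathbb T$ use normalized Lebesgue measure unless another measure is shown. The polynomials of degree at most $N$ form the space $\mathcal P_N$. A polynomial is *stable* if it has no zeros in the closed unit disc.

A *filter* is a real rational matrix with no poles in the closed disc. It acts on sequences indexed by $t\ge1$, from zero initial state. Its *order* is its minimal state dimension. A filter of order at most $n$ can be written $P/q$, with $q$ a real stable scalar polynomial and $\deg P,\deg q\le n$. Conversely, such a quotient with $\ell$ rows and degrees at most $N$ has order at most $\ell N$. We write $\|x\|_T^2=\sum_{t\le T}|x_t|^2$.

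Let $y_t\in\mathbb R^\ell$ be the observation, $u_t$ the input, if any, and $\zeta_t=(y_t,u_t)$. Let $\mathcal U_t$ be generated by $y_1,\dots,y_{t-1},u_1,\dots,u_t$. A *model* is a filter $W=(W_y,W_u)$ with $\ell$ rows, such that $W_y(0)$ is lower triangular with positive diagonal entries $a_1(W),\dots,a_\ell(W)$. It assigns to $y_t$, given $\mathcal U_t$, the density

$$f_W=(2\pi)^{-\ell/2}\det W_y(0)\,\exp\{-\tfrac12|(W\zeta)_t|^2\}.$$

A stable steady-state Kalman filter with $n$ states gives a model of order at most $n$, with $W\zeta$ its normalized residual. Only the filter is required to be stable, not the system it describes. The models of order at most $n$ form the set $\mathcal M_n$. We take $n\ge1$.

A *bank* is a finite family with positive weights $p_j$ summing to one. Its averages are written $\langle x_j\rangle=\sum_jp_jx_j$.

## 2.2 Information

An *experiment* $\tau$ consists of a horizon $T$ and a law for $\zeta_1,\dots,\zeta_T$. The law is arbitrary, so the true system may be nonlinear, time varying or under feedback. The *information distance* $d(\tau;W)\in[0,\infty]$ is the sum over $t\le T$ of the expected Kullback–Leibler divergences of the true conditional law of $y_t$, given $\mathcal U_t$, from $f_W$. This is Baram's mean information for the true system against the model, accumulated over the record.

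The function $\beta(a)=a-1-\log a$ is convex and nonnegative for $a>0$.

**Lemma 2.1**

Suppose that $d(\tau;W)$ is finite for some model. There are a constant $J\ge0$, random vectors $e_t$ and positive random variables $\lambda_{t,i}$, depending only on $\tau$, such that for every model

$$d(\tau;W)=J+\tfrac12E\|W\zeta-e\|_T^2+E\sum_{t\le T}\sum_{i\le\ell}\beta\big(\lambda_{t,i}\,a_i(W)\big). \tag{2.1}$$

**Proof**

A law with finite divergence from a Gaussian has a density and finite second moments. So $y_t$ has, almost surely, a conditional mean $m_t$ and a conditional covariance $L_tL_t^{\mathsf T}$, where $L_t$ is lower triangular with positive diagonal $(\lambda_{t,i})$. Put $e_t=L_t^{-1}(y_t-m_t)$.

The logarithm of a ratio of Gaussian densities is quadratic. Hence the divergence at time $t$ is the divergence of the true law from $N(m_t,L_tL_t^{\mathsf T})$, plus that of this Gaussian from $f_W$. The expectations of the first terms sum to $J$.

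Write $(W\zeta)_t=b+Ae_t$, where $b$ is $\mathcal U_t$-measurable and $A=W_y(0)L_t$ is triangular. The second term is

$$\tfrac12(|b|^2+\|A\|_F^2-\ell)-\log\det A=\tfrac12(|b|^2+\|A-I\|_F^2)+\sum_i\beta(A_{ii}).$$

Finally, $|b|^2+\|A-I\|_F^2$ is the conditional expectation of $|(W\zeta)_t-e_t|^2$. ■

## 2.3 Results from Function Theory

**Theorem 2.1** (Fejér–Riesz; e.g. Rosenblum and Rovnyak [1985])

A nonzero, nonnegative trigonometric polynomial of degree at most $N$ equals $|S|^2$ on $\mathbb T$, where $S\in\mathcal P_N$ has no zeros in the open disc. A matrix trigonometric polynomial of degree at most $N$ which is positive definite almost everywhere equals $P^*P$, where $\deg P\le N$ and $\det P$ has no zeros in the open disc. If the coefficients are real, the factors may be taken real.

Let $P_+$ be the orthogonal projection of $L^2$ onto the Hardy space $H^2$, and let $P_-=I-P_+$. A bounded function $f:\mathbb T\to\mathbb C^K$ defines the Hankel operator $\Gamma_f\xi=P_-(f\xi)$ on scalar functions $\xi\in H^2$.

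**Theorem 2.2** (Nehari–Page; e.g. Peller [2003], section 2.2)

The minimum of $\|f-\alpha\|_\infty$ over $\alpha\in H^\infty(\mathbb C^K)$ exists and equals $\|\Gamma_f\|$. If $\Gamma_f$ attains its norm at $\xi\ne0$, the minimizer is unique and equals $P_+(f\xi)/\xi$.

**Theorem 2.3** (Bonsall [1984]; in this vector form, Treil [2012], Theorem 1.1)

Let $k_\lambda(z)=(1-|\lambda|^2)^{1/2}/(1-\bar\lambda z)$. Then
$$\|\Gamma_f\|^2\le4e\sup_{|\lambda|<1}\|\Gamma_fk_\lambda\|^2.$$

**Theorem 2.4** (Leech [2014])

Let $M_F$ denote multiplication by $F$ on $H^2$. If $F,G_1,\dots,G_K\in H^\infty$ and $M_FM_F^*\le\sum_jM_{G_j}M_{G_j}^*$, then $F=\sum_j\alpha_jG_j$ with $\alpha_j\in H^\infty$ and $\sum_j|\alpha_j|^2\le1$.

We also use a standard description of finite-dimensional model spaces. For stable $U\in\mathcal P_L$, put $U^\#(z)=z^L\overline{U(1/\bar z)}$. Then $U^\#/U$ is a Blaschke product of degree $L$, and

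$$H^2\ominus(U^\#/U)H^2=\mathcal P_{L-1}/U. \tag{2.2}$$

# CHAPTER III
# RATIONAL WEIGHTS

In this chapter we construct, for each member of a bank, a weight which vanishes at the poles of that member. At every frequency the weights are close to one on the average over the bank. We first obtain real, noncausal weights and then causal ones.

## 3.1 Real Weights

**Lemma 3.1**

Let $\mathcal V_j$ be subspaces of $\mathbb C^{N+1}$ of codimension at most $n\le N$. There are Hermitian matrices $H\ne0$ and $H_j$ such that

$$0\le H_j\le H,\qquad \operatorname{ran}H_j\subset\mathcal V_j,\qquad \langle H_j\rangle\ge\Big(1-\frac n{N+1}\Big)H.$$

The same holds over $\mathbb R$.

**Proof**

The tuples $(H,H_1,\dots,H_K)$ satisfying the first two conditions and $\operatorname{tr}H=1$ form a compact convex set. For $Y\ge0$ of trace one, consider the bilinear function

$$\operatorname{tr}Y\Big[\langle H_j\rangle-\Big(1-\frac n{N+1}\Big)H\Big].$$

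If $Y>0$, take $H=Y^{-1}$ and $H_j=Y^{-1/2}\Pi_jY^{-1/2}$, where $\Pi_j$ projects orthogonally onto $Y^{1/2}\mathcal V_j$. The value is $\langle\dim\mathcal V_j\rangle-(N+1-n)\ge0$, and the tuple can be scaled to have $\operatorname{tr}H=1$.

By continuity the maximum over tuples is nonnegative for every $Y\ge0$. The minimax theorem gives one tuple for which the value is nonnegative for all $Y$. This is the third condition. ■

**Lemma 3.2**

Let $q_j\in\mathcal P_n$ be stable and let $N\ge n$. There are a stable $S\in\mathcal P_N$ and polynomials $s_j\in\mathcal P_{N-n}$ such that $w_j=|q_js_j/S|^2$ satisfies

$$0\le w_j\le1,\qquad\langle w_j\rangle\ge1-\frac n{N+1}\qquad\text{on }\mathbb T. \tag{3.1}$$

If the $q_j$ are real, $S$ and the $s_j$ may be taken real.

**Proof**

Identify polynomials with their coefficient columns and apply Lemma 3.1 to $\mathcal V_j=q_j\mathcal P_{N-n}$. Let $a(z)=(1,z,\dots,z^N)$. On $\mathbb T$, the function $aH_ja^*$ is a sum of squared moduli of members of $\mathcal V_j$. Theorem 2.1 therefore gives $aH_ja^*=|q_js_j|^2$ and $aHa^*=|S|^2$, where $S$ has no zeros in the open disc. The matrix inequalities give (3.1) away from the zeros of $S$.

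Suppose that $S$ vanishes at a point of $\mathbb T$. Since $|q_js_j|\le|S|$ and $q_j$ is stable, every $s_j$ vanishes there to at least the same order. Cancel these common factors. In the real case the nonreal ones occur in conjugate pairs. ■

## 3.2 Causal Notches

We next cancel one pole at a time. The cancelling functions must be bounded by one, because $n$ of them will be multiplied.

**Lemma 3.3**

Let finitely many points $b$ with $|b|>1$ carry probability weights, and let $M\ge1$. There are a stable $S\in\mathcal P_M$ and polynomials $Z_b\in\mathcal P_{6M}$ with $Z_b(b)=0$, such that $\nu_b=Z_b/S^6$ satisfies

$$|\nu_b|\le1,\qquad\langle1-|\nu_b|\rangle\le\frac3{M+1}$$

throughout the closed disc.

**Proof**

Apply Lemma 3.2 to $q_b=z-b$, with $n=1$ and $N=M$. Put $\sigma_b=1-w_b$, so that $\langle\sigma_b\rangle\le1/(M+1)$ on $\mathbb T$. Fix $b$ and drop the subscript. Choose $G,O\in\mathcal P_M$, with $O$ stable, such that

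$$|G|^2=|S|^2-|qs|^2=\sigma|S|^2,\qquad|O|^2=(1-\sigma/2)|S|^2\qquad\text{on }\mathbb T.$$

The first relation extends to all $z\neq0$ as

$$G(z)\overline{G(1/\bar z)}=S(z)\overline{S(1/\bar z)}-(qs)(z)\overline{(qs)(1/\bar z)}.$$

At $z=b$ it gives $S(b)=cG(b)$, where $\bar c=(G/S)(1/\bar b)$. By the maximum principle, $|c|\le1$. Thus $Z=(S^2-c^2G^2)O^4$ vanishes at $b$, and

$$\nu=\big(1-c^2(G/S)^2\big)(O/S)^4 .$$

On $\mathbb T$ we have $|\nu|\le(1+\sigma)(1-\sigma/2)^2\le1$, and the bound extends to the disc.

Let $\tilde\sigma$ be the Poisson integral of $\sigma$. Subharmonicity gives $|G/S|^2\le\tilde\sigma$. The function $\log|O/S|^4$ is harmonic, with boundary values $2\log(1-\sigma/2)\ge-2\sigma$. Hence

$$|\nu|\ge(1-\tilde\sigma)e^{-2\tilde\sigma}\ge1-3\tilde\sigma .$$

Since $\langle\tilde\sigma_b\rangle\le1/(M+1)$, the lemma follows. ■

## 3.3 Causal Weights

**Theorem 3.1**

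Let $q_j\in\mathcal P_n$ be real and stable, and let $0<\varepsilon\le1$. There are real polynomials $Q$ and $X_j$ of degree at most $16704\,n^2/\varepsilon$, with $Q$ stable and $q_j$ dividing $X_j$, such that $\varphi_j=X_j/Q$ satisfies

$$\langle\varphi_j\rangle\equiv1,\qquad\langle|\varphi_j|^2\rangle\le1+\varepsilon\ \text{ on }\mathbb T,\qquad0\le\varphi_j(0)\le1+\varepsilon. \tag{3.2}$$

**Proof**

If every $q_j$ is constant, take $X_j=Q=1$. Otherwise put

$$M=\lfloor696\,n/\varepsilon\rfloor,\qquad L=6nM,\qquad\eta=\frac{6n}{M+1}\le\frac\varepsilon{116}.$$

*Step 1: the modulus.* Give each zero $b$ of $q_j$, counted with multiplicity, the mass $p_j$. The total mass is at most $n$. Normalize it and apply Lemma 3.3. Let $\psi_j$ be the product of the $\nu_b$ over the zeros of $q_j$. Then $\psi_j=Y_j/U$, where $U=S^{6n}$ and $Y_j\in\mathcal P_L$ is divisible by $q_j$. Since $1-|\psi_j|^2\le2\sum_b(1-|\nu_b|)$,

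$$|\psi_j|\le1,\qquad\langle1-|\psi_j|^2\rangle\le\eta\qquad\text{in the closed disc.} \tag{3.3}$$

*Step 2: the phase.* Let $f=(\sqrt{p_j}\,\bar\psi_j)_j$. We have $P_+(\bar\psi_jk_\lambda)=\overline{\psi_j(\lambda)}k_\lambda$, so (3.3) gives

$$\|\Gamma_fk_\lambda\|^2=\big\langle\|\psi_jk_\lambda\|^2-|\psi_j(\lambda)|^2\big\rangle\le\eta .$$

By Theorems 2.3 and 2.2, the best analytic approximant $(\sqrt{p_j}\,\alpha_j)_j$ of $f$ satisfies

$$\langle|h_j|^2\rangle\le4e\eta\ \text{ on }\mathbb T,\qquad h_j=\bar\psi_j-\alpha_j. \tag{3.4}$$

The $\alpha_j$ have a common denominator of low degree. Indeed, $\bar\psi_jU^\#/U=z^L\bar Y_j/U$ belongs to $H^\infty$, so $\Gamma_f$ vanishes on $(U^\#/U)H^2$. By (2.2) it attains its norm at some nonzero $\xi=D/U$ with $D\in\mathcal P_{L-1}$.

The space $(U^\#/U)H^2$ is invariant under multiplication by $\psi_j$. Its orthogonal complement is therefore invariant under the adjoint, and $P_+(\bar\psi_j\xi)=A_j/U$ with $A_j\in\mathcal P_{L-1}$. Theorem 2.2 gives $\alpha_j=A_j/D$. Each $\alpha_j$ is bounded in the disc, so every zero of $D$ in the closed disc cancels from all these quotients. We may thus take $D$ stable.

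*Step 3: the value at the origin.* The integral of $h_j$ over $\mathbb T$ is $c_j=\overline{\psi_j(0)}-\alpha_j(0)$, and $\langle|c_j|^2\rangle\le4e\eta$. Define $\chi_j=\psi_j(\alpha_j+c_j)$. Then $\chi_j(0)=|\psi_j(0)|^2$, and on $\mathbb T$

$$1-\chi_j=(1-|\psi_j|^2)+\psi_j(h_j-c_j).$$

By (3.3), (3.4) and the triangle inequality,

$$\langle|1-\chi_j|^2\rangle\le(1+4\sqrt e)^2\eta\le58\eta\le\varepsilon/2. \tag{3.5}$$

The $\chi_j$ have the stable denominator $UD$ and numerators divisible by $q_j$, all of degree at most $2L$.

*Step 4: normalization.* Replace $\chi_j(z)$ by $\frac12(\chi_j(z)+\overline{\chi_j(\bar z)})$. This preserves (3.5) and the value at zero. Since $q_j$ is real, we now have $\chi_j=X_j/U_1$ with real polynomials of degree at most $4L\le16704\,n^2/\varepsilon$, where $U_1$ is stable and $q_j$ divides $X_j$.

By (3.5) and the maximum principle, $|1-\langle\chi_j\rangle|<1$ in the closed disc. Hence $Q=\langle X_j\rangle$ is stable, and $\varphi_j=X_j/Q=\chi_j/\langle\chi_j\rangle$ has average one. At each point of $\mathbb T$,

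$$1-\frac1{\langle|\varphi_j|^2\rangle}=\min_{\lambda\in\mathbb C}\langle|1-\lambda\chi_j|^2\rangle\le\frac\varepsilon2 ,$$

so $\langle|\varphi_j|^2\rangle\le1+\varepsilon$. Finally, $\varphi_j(0)=|\psi_j(0)|^2/\langle|\psi_j(0)|^2\rangle$ lies in $[0,1/(1-\eta)]$. ■

The size of the bank does not enter the degree, because the constant in Theorem 2.3 is independent of $K$ and the maximizing vector $\xi$ is scalar.

# CHAPTER IV
# MERGING A BANK

We now apply the weights, first to filters, then to models, and finally to information rates.

## 4.1 Arbitrary Signals and Experiments

**Theorem 4.1**

Let $(F_j)$ be a bank of filters of equal dimensions, with $\ell$ outputs and order at most $n$. Let $0<\varepsilon\le1$. There is a filter $F$ of order at most $17000\,\ell n^2/\varepsilon$ such that

$$\|Fu-x\|_T^2\le(1+\varepsilon)\big\langle\|F_ju-x\|_T^2\big\rangle\qquad\text{for all }u,\ x,\ T. \tag{4.1}$$

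**Proof**

Write $F_j=P_j/q_j$, take the weights of Theorem 3.1, and put

$$F=\langle\varphi_jF_j\rangle=\frac{\langle(X_j/q_j)P_j\rangle}{Q}. \tag{4.2}$$

The numerator is a polynomial matrix of degree at most $16704\,n^2/\varepsilon+n$. This gives the order bound.

Let $r_j=F_ju-x$. Since $\langle\varphi_j\rangle=1$, we have $Fu-x=\langle\varphi_jr_j\rangle$. The $\varphi_j$ are causal, so setting each $r_j$ to zero after time $T$ does not change this sequence up to time $T$. The transforms of the truncated sequences satisfy

$$|\langle\varphi_j\hat r_j\rangle|^2\le\langle|\varphi_j|^2\rangle\langle|\hat r_j|^2\rangle\le(1+\varepsilon)\langle|\hat r_j|^2\rangle$$

on $\mathbb T$. Parseval's identity gives (4.1). ■

**Theorem 4.2**

Let $(W_j)$ be a bank in $\mathcal M_n$ and let $0<\varepsilon\le1$. There is a model $W$ of order at most $17000\,\ell n^2/\varepsilon$ such that

$$d(\tau;W)\le(1+\varepsilon)\langle d(\tau;W_j)\rangle\qquad\text{for every experiment }\tau. \tag{4.3}$$

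**Proof**

Define $W=\langle\varphi_jW_j\rangle$ as in (4.2). The numbers $p_j\varphi_j(0)$ form a probability vector. Thus $W_y(0)$ is lower triangular with positive diagonal, and $W$ is a model.

We may assume that the right side of (4.3) is finite, and compare the three terms of (2.1). The first is nonnegative and common to all models. The second is controlled by (4.1), applied to each sample path with input $\zeta$ and target $e$. For the third, convexity and nonnegativity of $\beta$ give

$$\beta(\lambda a_i(W))\le\big\langle\varphi_j(0)\beta(\lambda a_i(W_j))\big\rangle\le(1+\varepsilon)\big\langle\beta(\lambda a_i(W_j))\big\rangle .\qquad■$$

**Remarks**

1) The weights depend only on the poles of the bank and on the $p_j$. Their construction uses one semidefinite feasibility problem, scalar spectral factorizations and one singular vector. We have not tried to make the constant small.

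2) With $\bar F=\langle F_j\rangle$ we have $F-\bar F=\langle(\varphi_j-1)(F_j-\bar F)\rangle$. For scalar filters it follows that $|F-\bar F|^2\le\varepsilon\langle|F_j-\bar F|^2\rangle$ on $\mathbb T$. If the $p_j$ are posterior probabilities, $F$ lies within $\sqrt\varepsilon$ posterior standard deviations of the Bayesian least-squares estimate at every frequency.

## 4.2 Stationary Processes

Suppose that there is no input. Let the true process be stationary, zero mean and Gaussian, with spectral density $\Phi$ and $\log\det\Phi$ integrable. By the Szegő–Kolmogorov formula, $d/T$ tends to the rate

$$\bar d(\Phi;W)=\tfrac12\int\big[\operatorname{tr}(W\Phi W^*)-\ell-\log\det\Phi\big]-\log\det W(0).$$

In this case the real weights are enough.

**Theorem 4.3**

Let $(W_j)$ be a bank in $\mathcal M_n$ without inputs, and let $N\ge n$. There is a model $W$ of order at most $\ell N$ such that, for every such $\Phi$,

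$$\bar d(\Phi;W)\le\frac{N+1}{N+1-n}\,\langle\bar d(\Phi;W_j)\rangle .$$

**Proof**

The function $\Delta(\Omega)=\operatorname{tr}(\Phi\Omega)-\ell-\log\det(\Phi\Omega)$ is convex and nonnegative on positive definite matrices. Jensen's formula gives $\bar d(\Phi;W)\ge\frac12\int\Delta(W^*W)$, with equality when $\det W$ has no zeros in the open disc.

Write $W_j=P_j/q_j$, apply Lemma 3.2, and set

$$\Omega=\frac{\langle w_jW_j^*W_j\rangle}{\langle w_j\rangle}=\frac{\langle|s_j|^2P_j^*P_j\rangle}{\langle|s_jq_j|^2\rangle}.$$

Both terms of the last quotient are trigonometric polynomials of degree at most $N$. The denominator is positive, and the numerator is positive definite almost everywhere. By Theorem 2.1, $\Omega=W^*W$ for a filter $W$ of order at most $\ell N$ whose determinant has no zeros in the open disc. Left multiplication by an orthogonal matrix makes $W$ a model.

Convexity and (3.1) give

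$$\Delta(\Omega)\le\frac{\langle w_j\Delta(W_j^*W_j)\rangle}{\langle w_j\rangle}\le\frac{N+1}{N+1-n}\langle\Delta(W_j^*W_j)\rangle .$$

Integration completes the proof. ■

# CHAPTER V
# REPRESENTATIVE MODELS AND DETERMINISTIC INPUTS

In this chapter merging takes the place of convexity in two minimax problems.

## 5.1 The Representative Model

Let $\mathcal T$ be a family of experiments satisfying the following condition.

(c5.1) $\mathcal T$ is a compact metric space, and $d(\cdot\,;W)$ is finite and continuous on $\mathcal T$ for each model $W$.

For example, take a linear Gaussian system with nonsingular measurement noise, whose coefficients depend continuously on a parameter in a compact set $\Theta$. Fix an initial Gaussian law, a deterministic input and a horizon $T$. Then (c5.1) holds with $\mathcal T=\Theta$ for an unknown constant parameter. It holds with $\mathcal T=\Theta^T$ for a parameter varying arbitrarily in time. These are the two cases distinguished by Baram [1976, section 5.4.2].

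Define

$$\overline V_n=\inf_{W\in\mathcal M_n}\max_{\tau\in\mathcal T}d(\tau;W),\qquad\underline V_n=\sup_\mu\inf_{W\in\mathcal M_n}\int d(\tau;W)\,d\mu(\tau),$$

where $\mu$ ranges over the probability measures on $\mathcal T$. The first is the value of the representative model problem. We use the distance itself, whereas Baram's criterion (5.43) omits a term depending on the true system. The inner problem in the second value is an ordinary reduced-order fit, averaged over a prior. Clearly $\underline V_n\le\overline V_n$.

**Theorem 5.1**

Under (c5.1), for $0<\varepsilon\le1$ and $N\ge17000\,\ell n^2/\varepsilon$,

$$\overline V_N\le(1+\varepsilon)\,\underline V_n .$$

**Proof**

Let $\gamma>\underline V_n$. We claim that some bank in $\mathcal M_n$ has $\langle d(\tau;W_j)\rangle<\gamma$ for all $\tau$.

Otherwise the convex hull of the functions $d(\cdot\,;W)$, $W\in\mathcal M_n$, misses the open convex set $\{g\in C(\mathcal T):g<\gamma\}$. The Hahn–Banach and Riesz theorems then give a nonzero measure $\mu$ with $\int g\,d\mu\le\int d(\cdot\,;W)\,d\mu$ for all such $g$ and $W$. Any nonnegative function may be subtracted from $g$, so $\mu$ is positive. After normalization it shows that $\underline V_n\ge\gamma$, a contradiction.

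Apply Theorem 4.2 to this bank and let $\gamma$ decrease to $\underline V_n$. ■

Thus, if every prior admits an adequate model of order $n$, one model of order $O(\ell n^2/\varepsilon)$ is nearly adequate for the entire family. The orders of the true systems and the dimension of $\mathcal T$ play no part.

## 5.2 An Input Which Exposes Undermodeling

Let the true system be $y=Gu+e$, where $G$ is scalar with a real, absolutely summable impulse response, and $e$ is standard Gaussian white noise. Consider the output-error models $y=Fu+e$, with $F$ a filter. A bounded deterministic input of unit power and spectral measure $\mu$ gives the information rate $\frac12\int|G-F|^2d\mu$ against $F$.

Every symmetric probability measure $\mu$ arises in this way. On consecutive blocks of lengths $1,2,\dots$, use $\sqrt2\cos(\omega_it+\vartheta_i)$, with independent frequencies of law $\mu$ and independent uniform phases. By the strong law, almost every realization has spectral measure $\mu$.

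Put

$$E_n=\inf_{\operatorname{ord}F\le n}\|G-F\|_\infty,\qquad\delta_n^2=\max_\mu\inf_{\operatorname{ord}F\le n}\int|G-F|^2d\mu .$$

The maximum exists by upper semicontinuity, and $\mu$ may be symmetrized. Clearly $\delta_n\le E_n$.

**Theorem 5.2**

For $N\ge n$ and $\eta=n/(N+1)$,

$$E_{2N-1}\le\frac{1+\sqrt\eta}{\sqrt{1-\eta}}\;\delta_n .$$

In particular $E_{4n}\le(1+\sqrt2)\delta_n$. Hence one bounded deterministic input of unit power gives a rate of at least $E_{4n}^2/12$ against every output-error model of order at most $n$.

**Proof**

Let $\gamma>\delta_n$. The separation argument of Theorem 5.1, applied on $\mathbb T$, gives a bank $F_j=P_j/q_j$ of order at most $n$ with $\langle|G-F_j|^2\rangle\le\gamma^2$. Take the weights of Lemma 3.2 and put $R=\langle w_jF_j\rangle/\langle w_j\rangle$. By convexity, $|G-R|^2\le\gamma^2/(1-\eta)$. Also

$$|R-\langle F_j\rangle|^2=\Big|\Big\langle\Big(\frac{w_j}{\langle w_j\rangle}-1\Big)(F_j-G)\Big\rangle\Big|^2\le\Big(\frac1{\langle w_j\rangle}-1\Big)\gamma^2\le\frac{\eta\gamma^2}{1-\eta}.$$

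A best $H^\infty$ approximant $F$ of $R$ therefore satisfies $\|G-F\|_\infty\le\gamma(1+\sqrt\eta)/\sqrt{1-\eta}$.

It remains to bound its order. Write $\langle|s_jq_j|^2\rangle=|Q|^2$ with $Q\in\mathcal P_N$ stable. Then $R=A/(QQ^\#)$ with $A\in\mathcal P_{2N}$. The operator $\Gamma_R$ vanishes on $(Q^\#/Q)H^2$, so it attains its norm at some $\xi=D/Q$ with $D\in\mathcal P_{N-1}$. By partial fractions, $P_-(R\xi)=Z/Q^\#$ with $Z\in\mathcal P_{N-1}$. Hence

$$P_+(R\xi)=\frac{AD-ZQ^2}{Q^2Q^\#}=\frac{A_1}{Q^2},\qquad A_1\in\mathcal P_{2N-1},$$

because the $N$ zeros of $Q^\#$ lie in the open disc and must cancel. By Theorem 2.2, $F=A_1/(QD)$, which has order at most $2N-1$. It is real by uniqueness.

Let $\gamma$ decrease to $\delta_n$. For the last two assertions take $N=2n-1$. ■

# CHAPTER VI
# NECESSITY OF THE QUADRATIC ORDER

In this chapter we show that the order $n^2/\varepsilon$ in Theorems 4.1, 4.2 and 5.1 is unavoidable. The bank has on the order of $n/\varepsilon$ members, each with a repeated resonance of its own. Causal weights cannot suppress these resonances, and the merged filter needs many poles to reproduce them.

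## 6.1 A Bank of Repeated Resonances

**Lemma 6.1**

There is an absolute constant $c_0>0$ with the following property. For $n\ge4$ and $0<\varepsilon\le1/8$, there is a bank of scalar filters $F_j=1/q_j$, of order at most $n$ and with $F_j(0)=1$, such that every filter $F$ satisfying

$$F(0)=1,\qquad\|Fu\|_T^2\le(1+\varepsilon)\langle\|F_ju\|_T^2\rangle\quad\text{for all }u,\ T \tag{6.1}$$

has order at least $c_0n^2/\varepsilon-2n$.

**Proof**

Put $k=\lfloor n/2\rfloor$, $\kappa=10^{-6}$ and $K=\lfloor\kappa k/(128\varepsilon)\rfloor$. If $K=0$, the asserted bound is negative for small $c_0$. Otherwise take equal weights and

$$q_j=(1-2\rho z\cos\theta_j+\rho^2z^2)^k,\qquad\theta_j=\frac{(2j-1)\pi}{2K},\qquad1\le j\le K,$$

where $\rho<1$ is chosen in Step 1. Write $z=e^{i\omega}$, let $m$ be the measure $d\omega/\pi$ on $[0,\pi]$, and put $t_j=K|\omega-\theta_j|/\pi$. Let $N$ be the order of $F$.

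*Step 1: the resonances.* Set $g_j=K^{-k}(1-z^2)^kF_j$. For $\rho=1$,

$$|g_j|^{1/k}=\frac{\sin\omega}{2K\sin\frac{\omega+\theta_j}2\,\sin\frac{|\omega-\theta_j|}2}.$$

Since $\sin\omega\le2\sin\frac{\omega+\theta_j}2$, this is at most $1/t_j$. If $t_j\le1/4$, then $\sin\omega\ge1/(2K)\ge|\omega-\theta_j|/2$. In that case $\sin\frac{\omega+\theta_j}2\le2\sin\omega$, and the expression is at least $1/(2\pi t_j)$.

By uniform convergence on $\{t_j\ge\kappa\}$, we may fix $\rho<1$ so that

$$|g_j|\le(2/t_j)^k\ \ (t_j\ge\kappa),\qquad|g_j|\ge(7t_j)^{-k}\ \ (\kappa\le t_j\le\tfrac14). \tag{6.2}$$

On either side of $\omega$ the $t_j$ are spaced by one, and $k\ge2$. Therefore

$$\sum_{j:\,t_j\ge1/4}|g_j|\le2\cdot8^k\sum_{i\ge0}(1+4i)^{-2}\le3\cdot8^k. \tag{6.3}$$

*Step 2: the weights.* On a horizon $T$, a real scalar filter acts by a lower triangular Toeplitz matrix. Reversing time turns this matrix into its transpose, which represents $M_F^*$ on $\mathcal P_{T-1}$. So (6.1) implies $M_FM_F^*\le(1+\varepsilon)\langle M_{F_j}M_{F_j}^*\rangle$.

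By Theorem 2.4, $F=\langle\varphi_jF_j\rangle$ with $\varphi_j\in H^\infty$ and $\langle|\varphi_j|^2\rangle\le1+\varepsilon$. Evaluation at zero gives $\langle\varphi_j(0)\rangle=1$, whence $\langle\|\varphi_j-1\|_2^2\rangle\le\varepsilon$. The function $\Xi=\sum_j|\varphi_j-1|^2$ thus satisfies

$$\int\Xi\,dm\le2K\varepsilon\le\kappa k/64. \tag{6.4}$$

Call $j$ *good* if $\|\varphi_j-1\|_2^2\le2\varepsilon$. At least half of the indices are good. For these, $|\varphi_j(0)|\ge1/2$, and Jensen's inequality for analytic functions gives

$$\int_{\mathbb T}\beta\big(|\varphi_j/\varphi_j(0)|^2\big)\le\|\varphi_j/\varphi_j(0)\|_2^2-1\le8\varepsilon .$$

Where $|\varphi_j|\le\frac12e^{-k}$, the integrand is at least $2k-1\ge k$. So for good $j$,

$$m\{|\varphi_j|\le\tfrac12e^{-k}\}\le16\varepsilon/k\le\kappa/(8K). \tag{6.5}$$

*Step 3: oscillation of the merged filter.* Put

$$R=\sum_j\varphi_jg_j=K^{1-k}(1-z^2)^kF,\qquad A=30^k,\qquad\Psi=\log(1+|R|^2/A^2).$$

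Consider the sets

$$I_j=\{\kappa\le t_j\le2\kappa\},\qquad I=\bigcup_jI_j,\qquad J=\{\min_jt_j\ge\tfrac14\}.$$

Their measures are $2\kappa/K$, $2\kappa$ and $1/2$.

Let $R'$ be the part of the sum $R$ over the indices with $t_j\ge1/4$. By (6.3), $|R'|^2\le18\cdot64^k(1+\Xi)$. Note also that $18\cdot64^k(1+k)\le A^2$.

On $J$ we have $R=R'$, and the mean of $\Xi$ over $J$ is at most $k$. By concavity, the mean of $\Psi$ over $J$ is at most $\log2$.

From the sets $I_j$ with good $j$, remove the points where $|\varphi_j|\le\frac12e^{-k}$ or $\Xi>k$. By (6.4) and (6.5), what remains has measure at least $15\kappa/16-\kappa/64\ge\kappa/2$. On that set, (6.2) gives

$$|R|\ge\tfrac12(14e\kappa)^{-k}-A\ge e^{4k}A,$$

so $\Psi\ge8k$ there. Since $\Psi\ge0$, its mean over $I$ is at least $2k$. With $\chi=1_I/(2\kappa)-2\cdot1_J$, we conclude that

$$\int\chi\Psi\,dm\ge k. \tag{6.6}$$

*Step 4: the degree.* Extend $\chi$ evenly to the circle. It has period $\pi/K$ and mean zero, and $\|\chi\|_2^2\le1/\kappa$. Its Fourier coefficients vanish except at the nonzero multiples of $2K$.

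The function $\Psi$ is even. By Theorem 2.1, it is a constant plus at most $2(N+2k)$ terms $\pm\log|1-az|^2$ with $|a|<1$. For $r\ne0$, the $r$-th Fourier coefficient of such a term has modulus at most $1/|r|$. Its integral against $\chi$ is therefore bounded in modulus by

$$\kappa^{-1/2}\Big(\sum_{r\ne0}(2Kr)^{-2}\Big)^{1/2}\le\frac{1000}K .$$

Comparison with (6.6) yields $N\ge kK/2000-2k$. Substituting the values of $k$ and $K$ proves the lemma. ■

## 6.2 Lower Bounds

**Theorem 6.1**

There is an absolute constant $c>0$ such that the following statements hold for $n\ge4$, $0<\varepsilon\le1/80$ and $N<cn^2/\varepsilon-2n$.

(a) For some bank of scalar filters of order at most $n$, no filter of order at most $N$ satisfies (4.1).

(b) For some bank of scalar invertible moving-average models of order at most $n$, no model of order at most $N$ satisfies (4.3).

(c) For some family of Gaussian experiments with one input and one output, satisfying (c5.1), we have $\overline V_N>(1+\varepsilon)\underline V_n$.

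**Proof**

Take $c=c_0/10$.

(a) Use the bank of Lemma 6.1. In (4.1), the choice $T=1$, $u_1=x_1=1$ forces $F(0)=1$. The choice $x=0$ then gives (6.1).

(b) Take $W_j=1/q_j$, with no input. For one standard Gaussian observation, all members of the bank are at distance zero, so (4.3) forces $W(0)=1$. Next let $y$ be $\lambda v$ plus standard white noise, with $v$ deterministic. Each distance equals $\frac12\lambda^2\|Wv\|_T^2$ plus a term independent of $\lambda$. Letting $\lambda\to\infty$ gives (6.1) for $W$.

(c) Take the filters $F_j$ of Lemma 6.1 with $10\varepsilon$ in place of $\varepsilon$, and the models $W_j=(1,-F_j)$. Put $\Lambda=\log2-3/8$. For each $T$, let $\mathcal T_T$ consist of the following experiments.

1. The horizon is $T$, the output is standard white noise, and the input is any deterministic $u$ with $\langle\|F_ju\|_T^2\rangle=2\Lambda$.
2. The horizon is one, $u_1=\sqrt{2\Lambda}/\varepsilon$, and $y_1\sim N(u_1,1)$.
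3. The horizon is one, $u_1=0$, and $y_1\sim N(0,1/4)$.

This family is an ellipsoid together with two points, and it satisfies (c5.1). The mean distances of the bank are $\Lambda$, $0$ and $\Lambda$ respectively, so $\underline V_n\le\Lambda$.

Suppose that $\overline V_N\le(1+\varepsilon)\underline V_n$ for every $T$. For each $T$ choose $W\in\mathcal M_N$ with all distances at most $(1+2\varepsilon)\Lambda$, and let $a=W_y(0)$. In the third experiment the distance is

$$a^2/8-\tfrac12-\log(a/2)\ge\Lambda+\tfrac34(1-a),$$

so $a\ge1-\varepsilon$. The second experiment gives $|a+W_u(0)|\le2\varepsilon$. The first gives $\|W_uu\|_T^2\le(1+2\varepsilon)\langle\|F_ju\|_T^2\rangle$ for all $u$, by homogeneity.

Since $(1+2\varepsilon)(1-3\varepsilon)^{-2}\le1+10\varepsilon$, the filter $F^{(T)}=W_u/W_u(0)$ satisfies (6.1), with $10\varepsilon$, at horizon $T$. By delaying $u$, it does so at all shorter horizons. Taking an impulse for $u$ bounds the sum of squares of its first $T$ coefficients, uniformly in $T$.

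A subsequence of the $F^{(T)}$ therefore converges coefficientwise to some $F\in H^2$. The Hankel matrix of $F$ has rank at most $N$, since its minors are limits of minors. So $F$ is a filter of order at most $N$. It satisfies (6.1), with $10\varepsilon$, at every horizon, which contradicts Lemma 6.1. ■

**Remark**

With many inputs, the quadratic order is needed even in steady state. Take $K$ inputs and let the $j$-th member apply $F_j$ to the $j$-th input. Suppose that a filter $G=(G_1,\dots,G_K)$ satisfies

$$|G(z)v-x|^2\le(1+\varepsilon)\langle|F_j(z)v_j-x|^2\rangle$$

for all $z\in\mathbb T$, $v\in\mathbb C^K$ and $x\in\mathbb C$. Put $\varphi_j=Kq_jG_j$. The choice $v_j=q_j$, $x=1$ gives $\langle\varphi_j\rangle=1$. The choice $v_j=q_j\bar\varphi_j$, $x=0$ gives $\langle|\varphi_j|^2\rangle\le1+\varepsilon$. As in Theorem 4.1, $\sum_jG_j=\langle\varphi_jF_j\rangle$ then satisfies (6.1), and its order does not exceed that of $G$.

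# CHAPTER VII
# SUGGESTIONS FOR FURTHER RESEARCH

## 7.1 The Number of Channels

The lower bounds settle the dependence on $n$ and $\varepsilon$. They do not show that the factor $\ell$ is needed. We also do not know the order required for scalar filters when (4.1) is demanded only in steady state. The lower bounds of Chapter VI use either finite horizons or many inputs.

## 7.2 Computation and Changing Weights

Merging a given bank is constructive, but Theorem 5.1 finds the bank by separation. It provides no efficient method for that step and says nothing about uniqueness of the representative. A further question is whether a bank with slowly changing weights, such as posterior probabilities, can be followed by a time-varying filter of comparable order.
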